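# A Trust-Region Characterization, up to Polynomial Factors, of Monotone On-Policy Learning in Finite MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust region methods for reinforcement learning aim to sample only from the current policy, never to lower the expected reward, and to reach an optimal policy. We study how many trajectories these requirements cost in a finite discounted Markov decision process. Let δ(v) be the smallest radius of a squared Hellinger trust region around the initial policy that contains an improvement of size v, and let Γ(v) be the supremum of δ(v′)/v′² over 0 < v′ ≤ v. Both bounds below hold up to logarithms and polynomial factors in the horizon and the numbers of states and actions.

We give a model-based stochastic trust region algorithm whose deployed policies improve monotonically with high probability. With a budget of Γ(v) trajectories it gains at least 3v/4. Conversely, consider any learner that, on all such processes, stays at least as good as its initial policy with high probability. It needs Γ(v) trajectories to gain v on every instance with Bernoulli rewards whose means lie in [1/4, 3/4]. No coverage assumption is made. In particular, an inverse-polynomial natural gradient at the initial policy suffices for monotone learning of a globally near-optimal policy from polynomially many trajectories.

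## 1. Introduction

A reinforcement learning agent learns about its environment by acting in it. The policy that generates the data is also the policy that collects the reward, so a poor update is paid for immediately. This is one reason why monotonic improvement has been a goal of policy-based methods since conservative policy iteration [9] and trust region policy optimization (TRPO) [16].

Zhao, Li and Wen [22] placed TRPO in the classical trust region framework, with a general distance between policies, an adaptive radius and a ratio test. For unparameterized policies they proved monotonic improvement and convergence to the optimal value. Their proof assumes exact evaluations and an initial distribution that is positive at every state. They also proposed a stochastic algorithm, which puts an empirical standard deviation into the ratio and enlarges the sample after a rejection. That algorithm deploys trial policies before testing them, may accept a decrease, and is not covered by their theory.

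It is not clear that their theorem should have an efficient sampled counterpart. Without coverage the agent has to explore, and exploration can lower the reward. In this paper we ask when an agent that must improve monotonically can reach a global optimum, and how many trajectories it needs.

For finite processes, the answer is determined by the trust regions around the initial policy π₀. Let δ(v) be the smallest radius at which an improvement v is available, and put

$$\Gamma(v)=\sup_{0<v'\le v}\frac{\delta(v')}{v'^2}.$$

Write m for the number of state-action pairs and H = 1/(1−γ). Returns are normalized to [0,1], and Õ hides logarithmic factors. We prove the following.

1. **Lower bound (Theorem 3.5).** Suppose a learner never falls below π₀, with probability at least 0.95, on every process with the given states, actions and discount. Then on each instance with Bernoulli rewards whose means lie in [1/4, 3/4], it needs Ω(Γ(v)/(m²H³)) trajectories to gain v.
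2. **Upper bound (Theorem 4.6).** There is an on-policy algorithm that deploys stationary policies and is monotone with high probability for every batch size. With a suitable batch size it gains 3v/4 from Õ(|𝒮|m⁴H⁹Γ(v)) trajectories.
3. **Global optimality (Corollary 4.7).** Let g be the initial optimality gap and χ the Fisher norm of the initial policy gradient. Then $1/(4\chi^2)\le\Gamma(g)\le320H^{3/2}/(\chi^2g)$. If χ > 0, an ε-optimal policy is reached monotonically from poly(m, H, 1/χ, 1/ε) trajectories.

Thus, up to factors polynomial in m, H and 1/ε, reaching the optimum monotonically is no harder than making the first safe move. No distribution mismatch coefficient is needed. In Section 5 we show that adding a *misleading* reward to a problem can reduce the cost of monotone learning from exponential to polynomial.

The algorithm does not deploy an improvement as soon as it is certified. It keeps the improvement in reserve and releases it in small parts, each of which pays for a round of exploration. An improvement v at radius δ can be measured from about δ/v² trajectories. So the reserve found at one radius pays for exploring the next.

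Section 2 introduces the model and earlier work. Section 3 studies Γ and proves the lower bound. Section 4 presents and analyzes the algorithm. Section 5 contains two examples.

## 2. Preliminaries

### 2.1. Notations

Let (𝒮, 𝒜, P, r, ρ₀, γ) be a Markov decision process (MDP) with finite 𝒮 and 𝒜. Put m = |𝒮||𝒜| and H = 1/(1−γ). The distribution ρ₀ is arbitrary.

At a pair i = (s,a), the environment returns a Bernoulli reward with mean $r_i$ and, independently, a next state. The joint law of this outcome is $p_i$. Section 4 does not use the independence, so after randomized rounding it applies to any rewards in [0,1].

A *trajectory* starts from ρ₀ and is stopped after each step with probability 1−γ. Under a policy π, its last pair has the law

$$d_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s,a_t=a\mid\pi),$$

and the expected number of visits to i is $Hd_\pi(i)$. We write $d_\pi(s)$ for the state marginal. The normalized total expected reward is $\eta(\pi)=\langle d_\pi,r\rangle$, which is the mean of the last reward.

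Policies are stationary unless they are called *mixtures*. A mixture draws one of finitely many policies at the start of a trajectory. Mixtures appear only in proofs.

The vectors $d_\pi$ form a polytope X. Each x ∈ X equals $d_{\pi_x}$ for the policy $\pi_x(a|s)=x(s,a)/x(s)$ [15, Section 6.9]. Where x(s) = 0 we let $\pi_x$ agree with π₀.

Fix any initial policy π₀, with visitation $d_0$, unnormalized value function V and advantage function A. Then |A| ≤ H. By the performance difference identity [9], the *gain* of π is

$$G(\pi):=\eta(\pi)-\eta(\pi_0)=\langle d_\pi,A\rangle .$$

We set

$$g=\max_\pi G(\pi),\qquad \chi^2=\sum_{s,a}d_0(s,a)A(s,a)^2,$$

and assume g > 0. For a tabular softmax policy, $\chi^2=\nabla\eta^TF^\dagger\nabla\eta$ at π₀, where F is the Fisher information matrix.

The Hellinger distance is $\operatorname{Hel}(p,q)=\|\sqrt p-\sqrt q\|_2$. Its square is jointly convex and is subadditive over product measures. It does not increase when the same map is applied to both laws, and $\mathrm{TV}\le\operatorname{Hel}\le\min\{\sqrt2,\sqrt{\mathrm{KL}}\}$. For 0 ≤ f ≤ B and c ≥ 0, the triangle inequality gives

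$$\Big|\sqrt{c+\langle p,f\rangle}-\sqrt{c+\langle q,f\rangle}\Big|\le\sqrt B\,\operatorname{Hel}(p,q).\tag{2.1}$$

### 2.2. The learning model

A learner knows 𝒮, 𝒜, γ and π₀. For t = 1, 2, …, it chooses a policy $\pi^{(t)}$ from its earlier observations and its own randomness, and observes one trajectory of that policy. It has no other access to the environment. Put $\pi^{(0)}=\pi_0$.

**Definition 2.1.** A learner is *β-monotone* if, on every MDP with the given 𝒮, 𝒜 and γ,

$$\mathbb P\big(\eta(\pi^{(t)})\ge\eta(\pi^{(t-1)})\text{ for all }t\ge1\big)\ge1-\beta .$$

It is *β-safe* if the same holds with $\pi^{(t-1)}$ replaced by π₀.

Every monotone learner is safe. Our lower bound holds for all safe learners, and our algorithm is monotone.

### 2.3. Related algorithms

With exact evaluations, monotonic improvement and global convergence hold for broad families of updates [22, 10], and policy mirror descent has dimension-free rates [8]. The sampled global guarantees in [9, 18, 1] involve a restart distribution or a mismatch coefficient. Safe policy gradient methods [13] are monotone with high probability, and their convergence guarantees concern stationary points.

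Offline methods certify an improvement over a baseline from a fixed sample [20, 14]. The value of estimating the difference of two returns jointly is emphasized in [14]. The problems of finding an improving policy and finding an optimal one are compared in [2].

Conservative exploration [21, 5] permits a prescribed loss relative to a baseline. The closest work in this line is [11]. It imposes the constraint in every episode and mixes optimistic policies with a baseline that lies strictly above the safety threshold. In our problem the initial slack is zero, and the threshold rises with every update.

The idea of paying for exploration with a known improvement comes from incentivized exploration [12, 19]. Sellke and Slivkins [17] let the exploration probability grow geometrically and characterize the sample complexity for Bayesian bandits up to polynomial factors. The constraints there are expectations under a prior, whereas ours must hold on every MDP.

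## 3. A Trust Region Measure of Complexity

### 3.1. Definition and Basic Properties

We use the visitation-weighted trust region of [22], with the squared Hellinger distance:

$$D(\pi)=\sum_sd_0(s)\operatorname{Hel}^2\big(\pi_0(\cdot|s),\pi(\cdot|s)\big).$$

For 0 < v ≤ g define

$$\delta(v)=\min\{D(\pi):G(\pi)\ge v\},\qquad \Gamma(v)=\sup_{0<v'\le v}\frac{\delta(v')}{v'^2}.\tag{3.1}$$

The minimum exists by compactness.

We first need a chain rule. Inequalities of this kind are known [7, 4], and we include a short proof.

**Lemma 3.1.** Let ℙ and ℚ be two laws of an almost surely finite sequence of symbols from a finite set. Let $h_t$ be the Hellinger distance between their conditional laws of the t-th symbol given the past. Then

$$\operatorname{Hel}^2(\mathbb P,\mathbb Q)\le17\,\mathbb E_{\mathbb P}\sum_th_t^2 .$$

*Proof.* Put ψ(x) = x for x ≤ 1 and ψ(x) = 2 − 1/x for x ≥ 1. Then ψ(x) ≤ min{x, 2} and 0 ≤ xψ′(x) ≤ 1. For x, z ≥ 0,

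$$\psi(xz)\ge\psi(x)+x\psi'(x)(z-1)-8(z-1)^2 .$$

For z ≥ 1/2 this follows from Taylor's formula, because the second derivative in z is at most 2/z² ≤ 8 in absolute value. For z < 1/2 the right side is nonpositive.

Let $Z_t$ be the square root of the conditional likelihood ratio of ℚ to ℙ. Under ℙ, given the past, $\mathbb EZ_t=1-h_t^2/2$ and $\mathbb E(Z_t-1)^2\le h_t^2$. Applying the inequality successively and using bounded convergence, we obtain

$$1-\tfrac12\operatorname{Hel}^2(\mathbb P,\mathbb Q)=\mathbb E\prod_tZ_t\ge\mathbb E\,\psi\Big(\prod_tZ_t\Big)\ge1-\tfrac{17}2\,\mathbb E\sum_th_t^2 .\qquad\square$$

Let h(π) be the Hellinger distance between the trajectory laws of π and π₀. The next lemma compares the three distances that we use.

**Lemma 3.2.** In any MDP, every stationary policy satisfies

$$\tfrac14D(\pi)\le\operatorname{Hel}^2(d_\pi,d_0)\le h(\pi)^2\le17H\,D(\pi).$$

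The middle inequality also holds for mixtures.

*Proof.* Let $y(s,a)=d_0(s)\pi(a|s)$. Then $\operatorname{Hel}(d_0,y)=\sqrt{D(\pi)}$. Also $\operatorname{Hel}(y,d_\pi)$ equals the distance between the state marginals, which is at most $\operatorname{Hel}(d_0,d_\pi)$. The triangle inequality gives the first bound. The second follows by mapping a trajectory to its last pair. The third is Lemma 3.1. □

We now relate Γ to the gradient at π₀. Put

$$v_1=\frac{\chi^2}{40H^{3/2}},$$

and read 1/0 as ∞.

**Lemma 3.3.**

1. Γ(v) ≥ 1/(4χ²) for all v ∈ (0, g].
2. If χ > 0, then v₁ ≤ g and Γ(v₁) ≤ 16/χ².
3. $\Gamma(g)\le320H^{3/2}/(\chi^2g)$.
4. If an optimal policy π* satisfies $d_{\pi^*}\le C_*d_0$, then $\Gamma(g)\le4C_*/g^2$.

*Proof.* The point $x=d_0+(v/g)(d_{\pi^*}-d_0)$ has gain v. Convexity gives $\operatorname{Hel}^2(x,d_0)\le2v/g$, so Lemma 3.2 yields

$$\delta(v)\le8v/g.\tag{3.2}$$

Under the hypothesis of part 4, we also have $\operatorname{Hel}^2(x,d_0)\le\sum_i(x_i-d_0(i))^2/d_0(i)\le C_*v^2/g^2$. This proves part 4.

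For part 1, write $G(\pi)=\sum_sd_\pi(s)b(s)$ with $b(s)=\sum_a(\pi-\pi_0)(a|s)A(s,a)$. Use the identity

$$\pi-\pi_0=2\sqrt{\pi_0}\,(\sqrt\pi-\sqrt{\pi_0})+(\sqrt\pi-\sqrt{\pi_0})^2$$

and Cauchy–Schwarz to get $\sum_sd_0(s)b(s)\le2\chi\sqrt{D(\pi)}+HD(\pi)$.

The remainder $\sum_s(d_\pi-d_0)(s)b(s)$ is O(D(π)), with a constant that may depend on the instance. Indeed, if $d_0(s)>0$, both factors are $O(\sqrt{D(\pi)})$. If $d_0(s)=0$, then $d_\pi(s)\le\operatorname{Hel}^2(d_\pi,d_0)=O(D(\pi))$. Hence $v\le2\chi\sqrt{\delta(v)}+O(\delta(v))$. Letting v ↓ 0 and using (3.2) proves part 1.

For part 2, take $\pi=\pi_0(1+tA)$ with $0<t\le1/(10H^{3/2})$. Put $q(s)=\sum_a\pi_0(a|s)A(s,a)^2\le H^2$. Then D(π) ≤ t²χ² and $G(\pi)=t\sum_sd_\pi(s)q(s)$. By (2.1) and Lemma 3.2,

$$\Big(\sum_sd_\pi(s)q(s)\Big)^{1/2}\ge\chi-H\sqrt{17H}\,t\chi\ge\chi/2 .$$

Thus G(π) ≥ tχ²/4. For v ≤ v₁, the choice t = 4v/χ² gives δ(v) ≤ 16v²/χ².

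Part 3 follows from part 2 for v ≤ v₁, since g ≤ 1, and from (3.2) for v ≥ v₁. □

### 3.2. A Lower Bound for Every Instance

In this subsection the MDP M has $r_i\in[1/4,3/4]$ for all i, and the learner is β-safe with β ≤ 1/20. We use the elementary bound

$$\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b))\le\frac{(a-b)^2}{b(1-b)}\le10(a-b)^2,\qquad b\in[\tfrac18,\tfrac78].\tag{3.3}$$

The first lemma shows that a safe learner has to wait before it changes anything.

**Lemma 3.4.** If T ≤ 10⁻⁶/(Hχ²), then with probability at least 4/5 the policies $\pi^{(1)},\dots,\pi^{(T+1)}$ all agree with π₀ on $\mathcal S_0=\{s:d_0(s)>0\}$.

*Proof.* Define an MDP M′ as follows.

- If |A(s,a)| ≤ 1/8, subtract A(s,a) from the mean reward of (s,a).
- Otherwise, replace the mean reward and the transition law of (s,a) by their averages under π₀(·|s).

In both cases $r'(s,a)+\gamma\sum_{s'}P'(s'|s,a)V(s')=V(s)$. Hence all policies have the same value in M′. The set of states reachable under π₀ is still 𝒮₀.

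By (3.3) in the first case and Hel² ≤ 2 in the second, $\operatorname{Hel}^2(p_i,p_i')\le128A(i)^2$. By Lemma 3.1, the laws of T independent π₀-trajectories in M and M′ have total variation distance at most $\sqrt{2176\,TH\chi^2}<0.047$.

For $\zeta\in[-1,1]^m$, let $M_\zeta$ be M′ with mean rewards r′ + θζ. Fix θ > 0 so small that the corresponding distance between M and $M_\zeta$ is at most 1/20 for all ζ.

Let τ be the first t at which $\pi^{(t)}$ differs from π₀ on 𝒮₀. Let $B_\zeta$ be the event that τ ≤ T+1 and that $\pi^{(\tau)}$ is strictly worse than π₀ in $M_\zeta$. Before time τ the learner sees only π₀-trajectories. So $B_\zeta$ is determined by T such trajectories and the learner's randomness. Safety in $M_\zeta$ gives

$$\mathbb P_M(B_\zeta)\le\beta+1/20\le1/10 .$$

The gain of $\pi^{(\tau)}$ in $M_\zeta$ is $\theta\langle d'_{\pi^{(\tau)}}-d'_0,\zeta\rangle$, where d′ denotes visitation in M′. The vector $d'_{\pi^{(\tau)}}-d'_0$ is nonzero. For uniformly random ζ, the gain is therefore negative with probability 1/2. Averaging over ζ gives $\mathbb P_M(\tau\le T+1)\le1/5$. □

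A similar obstruction appears at every radius.

**Theorem 3.5 (Lower bound).** There is an absolute constant c > 0 with the following property. Let M be a finite MDP with Bernoulli rewards whose means lie in [1/4, 3/4]. Let π₀ be any policy and v ∈ (0, g]. If a learner is β-safe with β ≤ 1/20 and

$$T\le\frac{c\,\Gamma(v)}{m^2H^3},$$

then with probability at least 3/5 on M, $G(\pi^{(t)})<v$ for all t ≤ T+1.

*Proof.* If χ = 0, Lemma 3.4 applies for every T. Otherwise Γ(v) is finite. Choose v′ ≤ v such that δ := δ(v′) satisfies δ/v′² ≥ Γ(v)/2.

*Case 1: δ < 96mv′.* Use Lemma 3.3(2) if v′ ≤ v₁, and the bound δ/v′² < 96m/v₁ otherwise. In both situations $\Gamma(v)\le7680\,mH^{3/2}/\chi^2$. For small c, the claim follows from Lemma 3.4.

*Case 2: δ ≥ 96mv′.* Put λ² = δ/(4m), and consider the box

$$\mathcal B=\big\{x\in X:\ |\sqrt{x_i}-\sqrt{d_0(i)}|<\lambda\ \text{ for all }i\big\}.$$

For x ∈ ℬ, Lemma 3.2 gives $D(\pi_x)<\delta$, so $G(\pi_x)<v'$. Let τ be the first t with $d_{\pi^{(t)}}\notin\mathcal B$. It suffices to show that $\mathbb P_M(\tau\le T+1)\le2/5$.

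For $\zeta\in\{-1,1\}^m$, let $M_\zeta$ have the transitions of M and the mean rewards $r_i+\zeta_i\epsilon_i$, where

$$\epsilon_i=\frac{3v'}{\lambda\big(\lambda+\sqrt{d_0(i)}\big)}\le\frac{3v'}{\lambda^2}\le\frac18 .$$

Stop the interaction after min{τ−1, T} trajectories. Each of them visits i at most $H(\lambda+\sqrt{d_0(i)})^2$ times in conditional expectation. By (3.3) and the chain rule, the KL divergence between the stopped interactions in M and $M_\zeta$ is at most

$$10\,TH\sum_i\big(\lambda+\sqrt{d_0(i)}\big)^2\epsilon_i^2=\frac{360\,THm^2v'^2}{\delta}\le720c .$$

For small c their total variation distance is at most 1/20. Define $B_\zeta$ as in Lemma 3.4, with the present τ and $M_\zeta$. Again $\mathbb P_M(B_\zeta)\le1/10$.

Suppose τ ≤ T+1. Let x be the first point outside ℬ on the segment from $d_0$ to $d_{\pi^{(\tau)}}$. By continuity its gain in M is at most v′. Some coordinate j has $|\sqrt{x_j}-\sqrt{d_0(j)}|=\lambda$, and therefore

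$$\epsilon_j|x_j-d_0(j)|\ge\epsilon_j\lambda\max\{\lambda,\sqrt{d_0(j)}\}\ge\tfrac32v'.$$

Take ζ uniformly at random. With probability at least 1/4, the j-th term of $\sum_i\zeta_i\epsilon_i(x_i-d_0(i))$ is negative and the other terms have a nonpositive sum. Then x has negative gain in $M_\zeta$. So does $\pi^{(\tau)}$, whose gain is a positive multiple of that of x. Averaging over ζ gives $\frac14\mathbb P_M(\tau\le T+1)\le\frac1{10}$. □

## 4. A Monotone Stochastic Trust Region Algorithm

The mean rewards may now be arbitrary in [0,1]. The inputs are π₀, a batch size N and a failure probability β ∈ (0,1). We use the constants

$$\Lambda=16|\mathcal S|\log\frac{4mN}{\beta},\qquad K=\lfloor m\log_2(N+1)\rfloor+1,\qquad\alpha=\frac{m\Lambda}{N},$$

$$\bar u=1600H\alpha,\qquad\xi=480H\sqrt\alpha,\qquad w(R)=3500H^2\xi R .$$

The number w(R) will bound the error of an estimated gain at radius R.

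### 4.1. Sample Collection and Model Estimation

A batch consists of N trajectories of the deployed policy. We estimate ρ₀ by the empirical law of the initial states in the first batch. Apart from this, we keep only the last step of each trajectory, and at most the first N such observations of each pair.

Let $n_i$ be the number of observations kept for i. Let $\hat p_i$ be their empirical law, chosen arbitrarily if $n_i=0$. These estimates define an MDP, whose quantities carry a hat. For $x\in\hat X$ we write $\hat G(x)=\langle x-\hat d_0,\hat r\rangle$.

The *uncertainty* of a distribution x on pairs is

$$u(x)=\frac\Lambda N+\sum_ix_if_i,\qquad f_i=\min\Big\{1,\frac{\Lambda}{n_i+1}\Big\}.$$

It is affine in x. For fixed x, it does not increase as data accumulate.

### 4.2. Algorithmic Framework

At radius R the trust region subproblem is

$$U=\max_{x\in\mathcal F(R)}\hat G(x),\qquad\mathcal F(R)=\{x\in\hat X:\ \operatorname{Hel}(x,\hat d_0)\le R,\ u(x)\le\bar u\}.\tag{4.1}$$

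As in the stochastic method of [22], the test accounts for sampling error, a success enlarges the radius, and a failure leads to more samples. Here, however, the region is centered at π₀, and a successful trial policy is stored as a *reserve* $\bar\pi$.

**Algorithm 1.**

1. Collect a batch with π₀. Set R = ξ and k = 0. There is no reserve yet.
2. Solve (4.1) with the current estimates. Let z be a maximizer.
3. If U/w(R) ≥ 24K, set $\bar\pi=\pi_z$, double R, and go to Step 2.
4. If there is no reserve, output π₀.
5. If k < K, look for y ∈ ℱ(R) with $u(y)=\bar u$ and $\hat G(y)\ge-w(R)$. If one exists, increase k by one and set
$$x=\big(\tfrac78-t\big)\hat d_0+\tfrac18y+t\,\hat d_{\bar\pi},\tag{4.2}$$
where t ∈ [0, 7/8] is chosen so that $\hat G(x)=3(K+k)w(R)$. Collect a batch with $\pi_k=\pi_x$, update the estimates, and go to Step 2.
6. Output $\pi_z$ if U ≥ 8Kw(R), and output $\bar\pi$ otherwise.

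The output is deployed from then on. If (4.1) is infeasible or no suitable t exists, the algorithm stops and keeps its current policy. We will see that this has small probability.

Steps 2 and 5 are convex problems in m variables, which we assume are solved exactly. Since U ≤ 1, Step 3 succeeds only finitely often. At most (K+1)N trajectories are collected before the output.

### 4.3. Theoretical Analysis

For a policy or mixture π, let e(π) be the Hellinger distance between its trajectory laws in the true and estimated MDPs. Put E(π) = e(π) + e(π₀).

The first lemma bounds the error of an estimated gain by the *product* of a policy distance and a model distance. This is what allows very small improvements to be certified.

**Lemma 4.1.** For every policy or mixture π,

$$|h(\pi)-\hat h(\pi)|\le E(\pi),\qquad|G(\pi)-\hat G(\pi)|\le\big(h(\pi)+\hat h(\pi)\big)E(\pi).$$

*Proof.* The probability of a trajectory factors as a²b², where a ≥ 0 depends only on the policy and b ≥ 0 only on the MDP. Let a₀ correspond to π₀ and $\hat b$ to the estimated MDP. In the ℓ₂ norm over trajectories,

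$$h=\|(a-a_0)b\|,\qquad\hat h=\|(a-a_0)\hat b\|,\qquad\|(a\pm a_0)(b-\hat b)\|\le E .$$

The first claim is the triangle inequality. Let Y ∈ [0,1] be the last reward. Then

$$G-\hat G=\sum(a^2-a_0^2)(b^2-\hat b^2)Y=\sum\big[(a-a_0)(b+\hat b)\big]\big[(a+a_0)(b-\hat b)\big]Y,$$

and Cauchy–Schwarz gives the second claim. □

Let ℰ be the event that the following hold throughout the run.

- $\operatorname{Hel}^2(\hat\rho_0,\rho_0)\le\Lambda/N$, and $\operatorname{Hel}^2(\hat p_i,p_i)\le2f_i$ for all i.
- In every batch, with policy π, each pair with $Nd_\pi(i)\ge\Lambda$ is the last pair of at least $Nd_\pi(i)/2$ trajectories.

**Lemma 4.2.** We have ℙ(ℰ) ≥ 1−β. On ℰ, at all times after the first batch, $u(d_0)\le3\alpha$, and every policy or mixture satisfies

$$e(\pi)^2\le34H\min\{u(d_\pi),u(\hat d_\pi)\},\qquad\frac1{49H}\le\frac{u(\hat d_\pi)}{u(d_\pi)}\le49H.\tag{4.3}$$

In particular $u(\hat d_0)<\bar u$, and for κ ≥ 1,

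$$\min\{u(d_\pi),u(\hat d_\pi)\}\le\kappa^2\bar u\quad\Longrightarrow\quad E(\pi)\le\tfrac{\kappa+1}2\,\xi.\tag{4.4}$$

*Proof.* Stopping is independent of the outcomes. So the observations kept for i can be viewed as an initial segment of an i.i.d. sequence with law $p_i$.

For n i.i.d. symbols from an alphabet of size at most 2|𝒮|, the method of types [3, Theorem 11.2.1] gives

$$\mathbb P\big(\mathrm{KL}(\hat p\,\|\,p)>t\big)\le(n+1)^{2|\mathcal S|}e^{-nt}.$$

Take t = Λ/(2n), and a union bound over ρ₀, all pairs and all n ≤ N. Since also Hel² ≤ 2, the first condition in ℰ fails with probability at most $(mN+1)(N+1)^{2|\mathcal S|}e^{-\Lambda/2}\le\beta/2$. By the Chernoff bound, the second fails with probability at most $m(K+1)e^{-\Lambda/8}\le\beta/2$.

After the first batch, each i has either $d_0(i)<\Lambda/N$ or $n_i\ge Nd_0(i)/2$. In both cases $d_0(i)f_i\le2\Lambda/N$. Hence $u(d_0)\le3\alpha$.

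Lemma 3.1, with either MDP in the role of ℙ, gives the bound on e(π). It extends to mixtures by convexity. By (2.1), the square roots of $u(d_\pi)$ and $u(\hat d_\pi)$ differ by at most e(π). Since $1+\sqrt{34H}\le7\sqrt H$, this proves (4.3). Finally, $u(\hat d_0)\le147H\alpha<\bar u$ and $\sqrt{34H\bar u}\le\xi/2$, which gives (4.4). □

From now on we work on ℰ. Let R ≥ ξ and x ∈ ℱ(R). Lemma 3.2 in the estimated MDP gives $\hat h(\pi_x)\le9\sqrt HR$, and (4.4) gives $E(\pi_x)\le\xi$. By Lemma 4.1 and the bound $h,\hat h\le\sqrt2$,

$$h(\pi_x)\le10\sqrt HR,\qquad|G(\pi_x)-\hat G(x)|\le\min\{w(R),3\xi\}.\tag{4.5}$$

We next show that the reserve covers the cost of exploration.

**Lemma 4.3.** On ℰ, a suitable t always exists in Step 5. The rewards of π₀, π₁, π₂, … and of the output form a nondecreasing sequence.

*Proof.* Suppose a reserve exists, and write w = w(R). The reserve was selected at radius R/2 ≥ ξ, with estimated gain at least 24Kw(R/2) = 12Kw. Applying (4.3) and (4.5) at that time gives

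$$G(\bar\pi)\ge(12K-1)w,\qquad h(\bar\pi)\le5\sqrt HR,\qquad u(d_{\bar\pi})\le49H\bar u.\tag{4.6}$$

These inequalities remain true as more data arrive.

For the current estimates, (4.4) then gives $E(\bar\pi)\le4\sqrt H\xi\le2\sqrt HR$. By Lemma 4.1 and (4.3),

$$\operatorname{Hel}(\hat d_{\bar\pi},\hat d_0)\le\hat h(\bar\pi)\le7\sqrt HR,\qquad u(\hat d_{\bar\pi})\le(49H)^2\bar u,$$

and

$$\hat G(\bar\pi)\ge G(\bar\pi)-48HR\xi\ge10Kw .$$

Step 5 is reached only when the test in Step 3 has failed. So $-w\le\hat G(y)<24Kw$. Since 1 ≤ k ≤ K,

$$t=\frac{3(K+k)w-\hat G(y)/8}{\hat G(\bar\pi)}\in\Big(0,\frac{6K+1/8}{10K}\Big]\subset\Big[0,\frac78\Big].$$

By convexity, the point (4.2) satisfies $\operatorname{Hel}(x,\hat d_0)\le7\sqrt HR$ and $u(x)\le(49H)^2\bar u$. Hence $\hat h(\pi_k)\le63HR$ by Lemma 3.2, and $E(\pi_k)\le25H\xi\le13HR$ by (4.4). Lemma 4.1 gives

$$|G(\pi_k)-3(K+k)w|\le139HR\cdot25H\xi\le w .$$

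The value w never decreases during the run. Therefore $0<G(\pi_1)<G(\pi_2)<\cdots$, and all these gains are at most (6K+1)w for the final w.

An output in Step 6 has gain at least (8K−1)w ≥ (6K+1)w, by (4.5) or (4.6). If the output occurs in Step 4, only π₀ has been deployed. □

The number of rounds is controlled by doubling the counts, as in [6].

**Lemma 4.4.** On ℰ, the condition k < K in Step 5 never fails.

*Proof.* The point (4.2) has $u(x)\ge\bar u/8=200H\alpha$. By (4.3), $u(d_{\pi_k})\ge4\alpha$. So some pair i has $d_{\pi_k}(i)f_i\ge3\Lambda/N$, that is,

$$Nd_{\pi_k}(i)\ge3\max\{\Lambda,\ n_i+1\}.$$

In particular $n_i+1\le N/3$. On ℰ the batch at least doubles $n_i+1$. This can happen at most log₂(N+1) times for each pair. Hence k ≤ m log₂(N+1) < K. □

When there is nothing left to explore, the subproblem accounts for every nearby improvement.

**Lemma 4.5.** On ℰ, suppose the algorithm reaches Step 6 with radius R. Then every policy with G(π) ≥ 0 and h(π) ≤ R/2 satisfies

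$$U\ge G(\pi)-\min\{w(R),3\xi\}.$$

*Proof.* A reserve exists, so R ≥ 2ξ. Let π′ be any mixture of π₀ and π with $u(\hat d_{\pi'})\le\bar u$. Then G(π′) ≥ 0 and h(π′) ≤ R/2, and E(π′) ≤ ξ by (4.4). Lemma 4.1 gives $\hat h(\pi')\le R$. Consequently,

$$\hat d_{\pi'}\in\mathcal F(R),\qquad\hat G(\pi')\ge G(\pi')-\min\{w(R),3\xi\}.\tag{4.7}$$

Suppose that $u(\hat d_\pi)>\bar u$. Since $u(\hat d_0)<\bar u$, some mixture π′ has uncertainty exactly $\bar u$. By (4.7) and Lemma 4.4, Step 5 would then have started another round, which is a contradiction. Hence (4.7) applies to π′ = π. □

We can now prove the main theorem.

**Theorem 4.6 (Upper bound).** There is an absolute constant C with the following property. For any finite MDP with rewards in [0,1], any π₀, any N and any β ∈ (0,1), Algorithm 1 uses at most (K+1)N trajectories. With probability at least 1−β, both statements below hold.

1. The expected rewards of all deployed policies, including the output, are nondecreasing.
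2. For every v ∈ (0, g] such that $N\ge C\,H^9K^2m\Lambda\,\Gamma(v)$, the output has gain at least
$$\max\{3v/4,\ v-6\xi\}.$$

*Proof.* We work on ℰ. Part 1 is Lemma 4.3.

For part 2, the hypothesis makes Γ(v) finite, so χ > 0. We may assume v ≥ v₁. Otherwise Lemma 3.3 gives Γ(v₁) ≤ 64Γ(v), and after adjusting C the conclusion for v₁ implies the conclusion for v.

Write Γ = Γ(v). The hypothesis says that

$$\xi\le\frac{c_0}{KH^{7/2}\sqrt\Gamma},$$

where c₀ is as small as we wish when C is large. We record two consequences.

First, let 0 < v′ ≤ min{v, 26Kw(R)}. By (3.1) and Lemma 3.2, there is a policy with

$$G(\pi)\ge v',\qquad h(\pi)\le\sqrt{17H\Gamma}\cdot26K\cdot3500H^2\xi R\le\frac R{480H}.\tag{4.8}$$

Second, since 1/Γ ≤ 4χ²,

$$26Kw(\xi)\le\frac{91000\,c_0^2}{H^5\Gamma}\le v_1\le v.\tag{4.9}$$

*The first test succeeds.* By (4.9) we may apply (4.8) with R = ξ and v′ = 26Kw(ξ). The resulting policy has $h(\pi)\le\sqrt\alpha$. By (2.1),

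$$u(d_\pi)\le(\sqrt{3\alpha}+\sqrt\alpha)^2\le8\alpha .$$

Then (4.3) gives $u(\hat d_\pi)\le\bar u$ and E(π) ≤ ξ/2. By Lemma 4.1, $\hat h(\pi)\le\xi$, so $\hat d_\pi\in\mathcal F(\xi)$. The same lemma gives

$$U\ge26Kw(\xi)-\xi^2\ge24Kw(\xi).$$

A reserve is therefore created, and the algorithm ends in Step 6.

*The final radius is large enough.* Let R and U have their final values. Put w = w(R) and ω = min{w, 3ξ}. Apply (4.8) with v′ = min{v, 26Kw}. Lemma 4.5 gives U ≥ v′ − ω. The last test failed, so U < 24Kw and v′ < 25Kw. Hence v′ = v, and

$$U\ge v-\omega .$$

*The output.* If U < 8Kw, then v < 9Kw. The output is $\bar\pi$, whose gain exceeds v by (4.6).

If U ≥ 8Kw, the output is $\pi_z$. By (4.5) its gain is at least U − ω ≥ v − 6ξ. Moreover ω ≤ U/8, so U ≥ 8v/9 and the gain is at least 7U/8 ≥ 3v/4. □

Since K = Õ(m) and Λ = Õ(|𝒮|), part 2 corresponds to a budget of Õ(|𝒮|m⁴H⁹Γ(v)) trajectories. Taking v = g and 6ξ ≤ ε gives global optimality.

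**Corollary 4.7.** Consider a finite MDP with rewards in [0,1], any ρ₀, and an initial policy with χ > 0. For a suitable batch size, with probability at least 1−β, Algorithm 1 improves monotonically and outputs an ε-optimal policy after

$$\tilde O\Big(|\mathcal S|m^4H^9\,\Gamma(g)+\frac{|\mathcal S|m^2H^2}{\varepsilon^2}\Big)$$

trajectories, where $\Gamma(g)\le320H^{3/2}/(\chi^2g)$.

If g ≤ ε, there is nothing to learn. Otherwise this bound is polynomial in m, H, 1/χ and 1/ε. When the Bernoulli means lie in [1/4, 3/4], Lemma 3.4 shows that the factor 1/χ² is necessary on every instance. On such an instance with χ = 0, a 1/20-safe learner never improves with probability at least 4/5.

Under the assumption ρ₀ ≥ p₀ > 0 of [22] and a uniform π₀, Lemma 3.3(4) also gives Γ(g) ≤ 4H|𝒜|/(p₀g²). Coverage is thus one sufficient condition for Γ to be small. The next section shows that it is not necessary.

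## 5. Examples

### 5.1. A Misleading Reward Can Help

Let ℓ ≥ 4 and γ = 1 − 1/ℓ. The states are 1, …, ℓ and two absorbing states, *win* and *lose*. The agent starts at state 1. At each state j, one action quits to *lose*. The other advances to j+1, or to *win* when j = ℓ. All mean rewards are 1/2, except that they are 3/4 at *win*. Let π₀ be uniform.

The advantages at j are $\pm(\ell/4)(\gamma/2)^{\ell-j+1}$, and $d_0(j)=(\gamma/2)^{j-1}/\ell$. Therefore

$$\chi^2\le\ell\,2^{-\ell}/16,\qquad g=\tfrac14\gamma^\ell(1-2^{-\ell})\ge\tfrac1{16}.$$

By Lemma 3.4, every 1/20-safe learner needs $\Omega(2^\ell/\ell^2)$ trajectories to improve at all.

Now raise the mean reward for quitting at state 1 to 3/4. It is still optimal to advance, because $\ell\gamma^\ell>1$, and g ≥ 1/32. The mismatch coefficient $\max_id_{\pi^*}(i)/d_0(i)$ is still at least $2^\ell$.

Under π₀, quitting at state 1 now looks better than advancing by at least $1/4-\ell2^{-\ell-1}\ge1/8$. So the gradient at that state points away from the optimum. However, χ² ≥ 1/(256ℓ), and hence $\Gamma(g)=O(\ell^{5/2})$. By Corollary 4.7, the modified problem is learned monotonically from poly(ℓ, 1/ε) trajectories. The misleading reward supplies the first reserve.

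### 5.2. Intermediate Radii Matter

Take one state and three actions with mean rewards 1/2, 1/4 and 1/2 + b. Let π₀ = (1−q, q, 0) with 0 < q ≤ b ≤ 1/4. Then χ² = q(1−q)/16 and g = b + q/4.

A gain of q/2 requires probability at least q/(4b) on the third action. So δ(q/2) ≥ q/(4b), and

$$\Gamma(g)\ge\Gamma(q/2)\ge\frac1{qb}.$$

For fixed γ, the order 1/(χ²g) in Lemma 3.3(3) is therefore attained. With q = b², the cost is of order at least b⁻³, while 1/χ² and 1/g² are both of order b⁻². The supremum in (3.1) cannot be replaced by its values at the two ends.

## 6. Conclusion

We have characterized the cost of monotone on-policy learning in finite MDPs by the relation between radius and improvement around the initial policy. The upper bound holds for all rewards in [0,1], and the lower bound holds on every instance with Bernoulli means in [1/4, 3/4]. They match up to a factor 3/4 in the gain, logarithms, and polynomial factors in m and H. On these instances, and within these factors, improving at every update costs no more than staying above the initial policy.

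The polynomial factors are large, and we do not claim that they are sharp. The algorithm is model-based, takes its batch size as an input, and does not restrict the distance between consecutive policies. Whether a similar characterization holds for Gaussian or neural policy classes remains open.
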